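# Local Attacks on Statistical Databases by k-Wise Independent Subset-Sum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack on a statistical database is local if its number of queries does not depend on the size of the database. Dwork and Yekhanin gave a local attack on curators that promise accuracy only on pairwise independent queries, and then only on a $1/2+\epsilon$ fraction of them. Their attack needs the noise $e$ on the accurate answers to be smaller than the coefficients of the queries.

We remove this restriction, and we replace pairwise independence by $k$-wise independence for arbitrary $k$. For every $e\ge1$ we give a local attack with $\{0,1\}$ coefficients, any $k$ of whose queries are independent and uniform, that recovers 99% of a chosen set of $\Theta(e^2/\epsilon^2)$ bits. It asks $\mathrm{poly}(e/\epsilon)$ queries whenever $k$ is at most polylogarithmic in $e/\epsilon$. Its decoding time is exponential in the number of queries.

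We also show that non-adaptive local attacks with $k\ge 2$ need $\Omega(e^2)$ queries, and $\Omega(ke^2/\epsilon^2)$ queries when $\epsilon\le1/25$. For $k\in\{2,3\}$ and fixed $\epsilon$ the optimal number of queries is $e^{2+o(1)}$. If all answers are accurate it is $\Theta(e^2)$, with nearly linear decoding time.

## 1 Introduction

A curator holds $n$ private bits and reports their subset sums with some noise. Dinur and Nissim [6] showed that slightly more than $n$ random queries, answered with noise $o(\sqrt n)$, expose almost all the bits. An adversary interested in a few records can save queries by asking about those records only. But such queries are conspicuous, and a curator that promises accuracy only on random-looking queries need not answer them well.

The interpolation attack of Dwork and Yekhanin [8] meets this objection. Its queries are pairwise independent and uniform in $\{0,\dots,p-1\}^n$, there are only $p-1$ of them, and almost half of the answers may be arbitrary. The price is that the noise on the remaining answers must be below $(p-1)/8$. The authors single this out as the main weakness of their result.

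There is a reason to suspect that the weakness is inherent. The records outside the target contribute fluctuations of order $\sqrt n$ to every answer. Pairwise independent coefficients have a non-singular covariance matrix, so no fixed real combination of the answers cancels these fluctuations. The interpolation attack cancels them modulo $p$, and noise of size $p/2$ erases everything modulo $p$.

We show that the suspicion is wrong. There are $k$-wise independent zero-one vectors whose integer combinations remain highly constrained modulo a number much larger than the noise. As a result, no fixed amount of independence and no fixed amount of noise protects a large database from local attacks.

### 1.1 Results and Earlier Work

All our attacks are non-adaptive and use $\{0,1\}$ coefficients. The curator sees the whole batch of queries before answering. At least a $1/2+\epsilon$ fraction of its answers carry noise at most $e$, where $e\ge1$. The attack should recover 99% of a set of bits that it chooses in advance. Our bounds on the number of queries, for $n$ large in terms of the other parameters, are as follows.

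| Independence | Accurate fraction | Upper bound | Lower bound |
|---|---|---|---|
| $k=2,3$ | $1$ | $O(e^2)$ | $\Omega(e^2)$ |
| $k=2,3$ | $1/2+\epsilon$, $\epsilon$ fixed | $e^{2+o(1)}$ | $\Omega(e^2)$ |
| $2\le k\le\log(64e/\epsilon)$ | $1/2+\epsilon$, $\epsilon\le 1/25$ | $(128e/\epsilon)^{12}$ | $\Omega(ke^2/\epsilon^2)$ |
| any $k\ge2$ | $1/2+\epsilon$, $\epsilon\le 1/25$ | $(e/\epsilon)^{O(1+\log k/\log\log(e/\epsilon))}$ | $\Omega(ke^2/\epsilon^2)$ |

The restriction $\epsilon\le1/25$ is needed only for the lower bounds. Below those bounds, a single curator prevents every such attack from guessing any bit of a random database with constant advantage.

The exponent in the third row does not depend on $k$. We obtain this by evaluating quadratic polynomials on a sparse random set of points. The interpolation attack instead uses essentially a whole curve. We prove that its natural binary analogues, the attacks built from affine-invariant linear codes, need $e^{\Omega(\log k/\log\log k)}$ queries.

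**Earlier attacks.** To our knowledge, [8] is the only previous local attack on curators whose accuracy is promised only for pairwise independent queries. The attacks of [6] and of Dwork, McSherry and Talwar [7] tolerate large noise but ask $\Omega(n)$ queries. Haitner, Mazor, Silbak and Tsfadia [12] tolerate a much smaller fraction of accurate answers, using $\tilde O(n^3)$ queries and knowledge of all the other bits. Amireddy et al. [1] locally correct linear functions on the Boolean cube. Their oracle is fixed in advance, its uncorrupted values are exact, and their queries are not pairwise independent.

**Earlier techniques.** The expansion of parity in Lemma 1 is the classical source of the divisibility properties of Reed–Muller codes [16]. These codes have been used to hide queries from colluding servers that compute exactly over $\mathbb F_2$ [10]. Golovnev et al. [11] use closure bounds to show that a random polynomial takes independent values on one small random set. We need this simultaneously for all small subsets of a large set, and obtain it from self-orthogonality.

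Our lower bound combines three known ideas: answering partly according to each of two databases [8], passing from a matrix with many columns to the lattice they generate [9], and lattice smoothing [2, 17].

## 2 Preliminaries

Throughout, $e\ge1$ is a noise bound and $0<\epsilon\le1/2$. The exponential function is always written $\exp$, logarithms written $\log$ are binary, and $\binom m{\le r}=\sum_{h\le r}\binom mh$.

A database is a vector $d\in\{0,1\}^n$. A *batch* of $q$ queries is a matrix $A\in\{0,1\}^{q\times n}$, and the vector of true answers is $Ad$. For $T\subseteq[n]$ we write $A_T$ and $d_T$ for the corresponding columns and bits.

**Definition 1.** Vectors $y,y'\in\mathbb R^q$ are *$(e,\epsilon)$-close* if $|y_t-y'_t|\le e$ for at least $(1/2+\epsilon)q$ indices $t$. A *curator* receives $A$ and $d$ and returns some $y\in\mathbb R^q$. The response is *$(e,\epsilon)$-accurate* if it is $(e,\epsilon)$-close to $Ad$.

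Thus $\epsilon=1/2$ means that every answer has noise at most $e$.

**Definition 2.** An *attack* samples a batch independently of $d$, receives the response, and outputs guesses for some bits. It is *$k$-independent* if any $k$ or fewer rows of the batch are independent and uniform in $\{0,1\}^n$. A distribution on $\{0,1\}^q$ is *$k$-independent* if any $k$ or fewer coordinates are independent uniform bits.

Drawing the columns independently from $k$-independent distributions gives a $k$-independent attack. As in [8], running time refers to the processing of the response.

Since $e\ge1$, a curator may flip any one bit and then answer exactly. So no attack can guarantee the recovery of every bit, and we ask for most bits of a target set $T$.

## 3 Local Fourier Attack: 3-Wise Independence, $O(e^2)$ Queries, Nearly Linear Time

We begin with curators that answer every query accurately. This case displays the main idea in its simplest form.

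**Theorem 1.** *Let $q\ge4$ be a power of four and let $T\subseteq[n]$ have size $\tau\le q$. There is a 3-independent attack with $q$ queries and $O(q\log q)$ arithmetic operations with the following property. For every database and every curator that adds noise at most $e$ to each answer, the expected number of wrong guesses on $T$ is at most*
$$144e^2+1729\,\tau^2/q .$$

### 3.1 Fourier Preliminaries

Let $q=2^m$ with $m$ even, and index the queries by $t\in\mathbb F_2^m$. Put $\chi_u(t)=(-1)^{\langle u,t\rangle}$ and $\hat f(u)=\mathbb E_t f(t)\chi_u(t)$. Parseval's identity reads
$$\|f\|^2:=\mathbb E_tf(t)^2=\sum_u\hat f(u)^2.$$
Let $Q(t)=t_1t_2+\dots+t_{m-1}t_m$ and $\phi=(-1)^Q$. Every Fourier coefficient of $\phi$ equals $\pm q^{-1/2}$.

### 3.2 The Attack

**Proof of Theorem 1.** The adversary proceeds as follows.

- For each $i\in[n]$ it picks $u_i\in\mathbb F_2^m$ and $b_i\in\mathbb F_2$ independently and uniformly. It sets $A_{t,i}=\langle u_i,t\rangle+b_i$ for $i\notin T$, and $A_{t,i}=\langle u_i,t\rangle+b_i+Q(t)$ for $i\in T$, computing in $\mathbb F_2$. Let $s_i=(-1)^{b_i}$.
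- Given the response $y$, it computes the Fourier coefficients of $-2y$ and subtracts from each one a nearest integer. Let $h$ be the function with the resulting coefficients.
- For $i\in T$ it outputs the bit nearest to $s_i\widehat{\phi h}(u_i)$.

A random affine function is 3-independent, so the attack is too. Three fast Fourier transforms suffice for the decoding.

We have $-2y=B+Z+\eta$, where $|\eta(t)|\le2e$ and
$$B=-\sum_id_i+\sum_{i\notin T}d_is_i\chi_{u_i},\qquad Z=\phi\sum_{i\in T}d_is_i\chi_{u_i}.$$
The Fourier coefficients of $B$ are integers. Fix $u$ and consider three cases.

- If $|\hat Z(u)|$ and $|\hat\eta(u)|$ are both below $1/4$, then $\hat h(u)-\hat Z(u)=\hat\eta(u)$.
- If $|\hat Z(u)|<1/4\le|\hat\eta(u)|$, then $|\hat h(u)-\hat Z(u)|\le3/4\le3|\hat\eta(u)|$.
- If $|\hat Z(u)|\ge1/4$, then $|\hat h(u)-\hat Z(u)|\le3|\hat Z(u)|\le12\hat Z(u)^2$.

Hence $\|h-Z\|^2\le36e^2+144\sum_u\hat Z(u)^4$. Given the $u_i$, each $\hat Z(u)$ is a sum of at most $\tau$ independent random signs times $q^{-1/2}$. Its fourth moment is at most $3\tau^2/q^2$, so
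$$\mathbb E\|h-Z\|^2\le36e^2+432\tau^2/q .$$

In expectation, at most $\tau^2/q$ indices $i\in T$ share $u_i$ with another index in $T$. Every other $i\in T$ satisfies $s_i\widehat{\phi Z}(u_i)=d_i$. A wrong guess at such an index contributes at least $1/4$ to $\|\phi h-\phi Z\|^2=\|h-Z\|^2$. Adding the two kinds of errors gives the bound. □

### 3.3 Summary of the First Result

With $\tau$ a large constant times $e^2$ and $q$ a large constant times $\tau$, the attack recovers 99% of $T$ with probability $0.99$ from $O(e^2)$ queries. The records outside $T$ are removed by reduction modulo a lattice that is coarse compared with the noise.

## 4 Polynomial Attack: $k$-Wise Independence, $(1/2-\epsilon)$ Fraction of Unbounded Noise

We now allow arbitrary answers and arbitrary $k$. Put
$$j=\lceil\log(64e/\epsilon)\rceil,\qquad M=2^j .$$
Thus $j\ge7$ and $64e/\epsilon\le M<128e/\epsilon$.

**Theorem 2.** *Suppose that one of the following holds.*

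*(a) $k\le j^a$ and $q=M^{12a}$ for an integer $a\ge1$.*

*(b) $k\le3$ and $q=2^\Delta M^2$, where $\Delta=\lceil2L+2\sqrt{jL}\rceil$ and $L=\ln(3j/\epsilon)$.*

*Then for every $n$ and every $T\subseteq[n]$ with $|T|\le\epsilon q$, there is a $k$-independent attack with $q$ queries and running time $2^{O(q)}$ with the following property. With probability at least $1-2^{-\epsilon q}$ over the batch, for every database and every $(e,\epsilon)$-accurate response, the attack errs on fewer than $M^2$ bits of $T$.*

In both cases $\epsilon q\ge100M^2$. So the attack recovers 99% of any target set whose size is between $100M^2$ and $\epsilon q$. At the upper end it spends $O(1/\epsilon)$ queries per bit revealed.

If a curator responds accurately to $k$-independent batches with probability $1-\delta$, the attack succeeds with probability at least $1-\delta-2^{-\epsilon q}$.

### 4.1 Polynomials Modulo a Power of Two

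Fix points $p_1,\dots,p_q\in\mathbb F_2^m$. For a polynomial $g$ over $\mathbb F_2$, let $[g]=(g(p_t))_{t\le q}$, regarded as an *integer* vector with entries 0 and 1. Let $V_r$ be the subgroup of $\mathbb Z_M^q$ generated by the vectors $[\mu]$, where $\mu$ ranges over the multilinear monomials of degree at most $rj$. Then
$$\log|V_r|\le j\binom m{\le rj}. \tag{1}$$

**Lemma 1.** *If $\deg g\le r$, then $[g]\bmod M$ lies in $V_r$.*

*Proof.* Let $g$ be the sum over $\mathbb F_2$ of monomials $\mu_1,\dots,\mu_s$. As integer-valued functions they satisfy $1-2g=\prod_l(1-2\mu_l)$, so
$$g=\sum_{\emptyset\ne I\subseteq[s]}(-2)^{|I|-1}\prod_{l\in I}\mu_l .$$
Terms with $|I|>j$ vanish modulo $M$. Every other term is a multiple of a monomial of degree at most $rj$. □

We want many more points than the bound in (1), with the values of a random polynomial still $k$-independent. The degree-$a$ *closure* of $Y\subseteq\mathbb F_2^m$ is the set of common zeros of all polynomials of degree at most $a$ that vanish on $Y$. We use the following known bound ([3, 14]; in this form [11, Corollary 1.7]).

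**Fact 1.** *If $|Y|<\binom\ell{\le a}$, then the degree-$a$ closure of $Y$ has fewer than $2^\ell$ points.*

**Lemma 2.** *Suppose $k<\binom\ell{\le a}$ and $q\le2^{(m-\ell)/2-3}$. Choose $p_1,\dots,p_q\in\mathbb F_2^m$ independently and uniformly. With probability at least $2/3$ over the points, the vector $[g]$ is $k$-independent for a uniformly random polynomial $g$ of degree at most $2a$.*

*Proof.* If independence fails, then there is a set $I\subseteq[q]$ of size $s$, with $1\le s\le k$, such that $\sum_{t\in I}g(p_t)=0$ in $\mathbb F_2$ for every $g$ of degree at most $2a$.

Let $U\subseteq\mathbb F_2^I$ consist of the evaluations of polynomials of degree at most $a$. Taking $g$ to be a product of two such polynomials shows that $U\subseteq U^\perp$. Therefore $\dim U\le s/2$. So there is $J\subseteq I$ with $|J|\le s/2$ such that every element of $U$ vanishing on $J$ is zero. This says that all points indexed by $I\setminus J$ lie in the degree-$a$ closure of the points indexed by $J$.

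For fixed $I$ and $J$, Fact 1 bounds the probability of this event by $2^{(\ell-m)s/2}$. There are at most $(2q)^s$ pairs $(I,J)$ with $|I|=s$. The total probability is at most $\sum_{s\ge1}4^{-s}=1/3$. □

### 4.2 The Attack

**Proof of Theorem 2.** We first choose a degree $r$ and $q$ points so that $[g]$ is $k$-independent for a random $g$ of degree at most $r$, and
$$j\binom m{\le rj}\le\frac{\epsilon q}3. \tag{2}$$

In case (a), take $r=2a$, $m=32aj$ and $\ell=aj$. Then $\binom\ell{\le a}>j^a\ge k$ and $\log q=12aj\le(m-\ell)/2-3$. Lemma 2 supplies the points, which we fix. Moreover,
$$\binom m{\le rj}\le(16\exp(1))^{2aj}\le M^{10.9a}.$$
Since $\epsilon\ge64/M$, we have $\epsilon q/M^{10.9a}\ge64\cdot2^{j/10}\ge3j$. This proves (2).

In case (b), take $r=1$, $m=2j+\Delta$, and all points of $\mathbb F_2^m$. Affine functions are 3-independent. From $\Delta(\Delta-2L)\ge4jL$ we get $\Delta^2\ge2mL$. Hoeffding's inequality then gives
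$$\binom m{\le j}\le q\exp(-\Delta^2/2m)\le\frac{\epsilon q}{3j},$$
which is (2).

Write $V=V_r$, so that $|V|\le2^{\epsilon q/3}$. Let $|x|_M$ denote the distance from $x$ to $M\mathbb Z$. The adversary acts as follows.

- For $i\notin T$, column $i$ is $[g_i]$ for an independent uniformly random polynomial $g_i$ of degree at most $r$. The entries of $A_T$ are independent uniform bits.
- Given $y$, it searches exhaustively for $c\in\{0,1\}^T$ and $v\in V$ such that $|y_t-(A_Tc)_t-v_t|_M\le e$ for at least $(1/2+\epsilon)q$ indices $t$. It outputs $c$.

The attack is $k$-independent and takes time $2^{O(q)}$.

Suppose $y$ is accurate. By Lemma 1, the vector $v^*=\sum_{i\notin T}d_i[g_i]\bmod M$ lies in $V$. So $(d_T,v^*)$ passes the test. If $(c,v)$ also passes, then the two pairs share at least $2\epsilon q$ good indices. Putting $z=c-d_T$ and $w=v-v^*\in V$, we get
$$|(A_Tz)_t+w_t|_M\le2e\quad\text{for at least }2\epsilon q\text{ indices }t. \tag{3}$$
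It remains to bound the probability that (3) holds for some $w\in V$ and some $z\in\{0,\pm1\}^T$ with at least $M^2$ nonzero entries.

Fix such $w$ and $z$, and let $h\ge M^2$ be the number of nonzero entries. The variables $(A_Tz)_t$ are independent, and each is a shifted $\mathrm{Bin}(h,1/2)$. This distribution is unimodal, and its largest atom is at most $h^{-1/2}\le1/M$.

Each residue class modulo $M$ has probability at most $3/M$. To see this, set aside the member of the class nearest to the mode on each side. The probability of any other member is at most the average over the $M$ consecutive integers that start at it and run toward the mode. These blocks are disjoint, so those members contribute at most $1/M$ in total.

At most $4e+1\le5e$ residues satisfy the inequality in (3). So each index satisfies it with probability at most $15e/M\le\epsilon/4$. With $N=\lceil2\epsilon q\rceil$, the probability of (3) is at most
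$$\binom qN(\epsilon/4)^N\le(\exp(1)/8)^{2\epsilon q}\le2^{-3\epsilon q}.$$
There are at most $3^{\epsilon q}2^{\epsilon q/3}\le2^{2\epsilon q}$ pairs $(z,w)$, and a union bound finishes the proof. □

### 4.3 Summary of the Second Result

For fixed $\epsilon$, case (b) has $\Delta=o(j)$ and hence $q=e^{2+o(1)}$. Case (a) with $a=\lceil\log k/\log j\rceil$ gives the last two upper bounds in the table. We have not optimized the exponent 12.

Compared with [8], the coefficients are 0 and 1, the noise is arbitrary, and so is the degree of independence. In exchange, our decoder is not polynomial in $q$, although its running time is still independent of $n$.

## 5 Lower Bound: $\Omega(ke^2/\epsilon^2)$ Queries

We next construct a curator. The parameters $q,k,e,\epsilon$ are fixed and $n\to\infty$. We say that a curator *hides the database* from a class of attacks if, for uniformly random $d$, every attack in the class guesses each bit $d_i$ correctly with probability at most $1/2+o(1)$. The $o(1)$ term is uniform over the attack and over $i$.

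**Theorem 3.** *Let $k\ge2$ and $c=2^{-15}$. Suppose that*
$$q\le ce^2,\qquad\text{or}\qquad\epsilon\le1/25\ \text{ and }\ q\le c\,ke^2/\epsilon^2. \tag{4}$$
*Then there is a deterministic curator that responds $(e,\epsilon)$-accurately to every batch of $q$ queries and hides the database from all $k$-independent attacks with $q$ queries.*

### 5.1 The Curator

Call a lattice $\Lambda\subseteq\mathbb Z^q$ *dense* if it has finite index and every coset of $\Lambda$ in $\mathbb Z^q$ contains a vector $\eta$ such that some $\xi\in\mathbb R^q$ is $(e,\epsilon)$-close to both $0$ and $\eta$. A sublattice of $\mathbb Z^q$ that contains a dense lattice is dense.

Call a coordinate of $\eta$ *small* if its absolute value is at most $2e$. A suitable $\xi$ exists if all coordinates are small, or if at least $2\epsilon q+1$ of them are. Indeed, put $\xi_t=\eta_t/2$ on the small coordinates, and split the others as evenly as possible between $\xi_t=0$ and $\xi_t=\eta_t$.

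A vector is *frequent* in a batch if it occurs as a column more than $n^{1/3}$ times.

**Lemma 3.** *There is a deterministic curator whose responses are always $(e,\epsilon)$-accurate and which has the following property. Let $A$ be any batch whose frequent columns generate a dense lattice, let $i\in[n]$, and let $d$ be uniform. Then the laws of the response given $d_i=0$ and given $d_i=1$ are at statistical distance $o(1)$, uniformly in $A$ and $i$.*

*Proof.* Constants in this proof may depend on $q,e,\epsilon$. If the frequent columns do not generate a dense lattice, the curator answers exactly. Suppose they do.

Put $R_l=n^{3^{-l}}$. There are at most $2^q$ distinct columns. So for some $l$ with $1\le l\le2^q+1$, no column has multiplicity in $(R_{l+1},R_l]$. Let $R=R_l$ for the least such $l$. Note that $R\to\infty$ uniformly in $A$.

Let $H$ be the set of vectors $x$ whose multiplicity $n_x$ exceeds $R$. It contains the frequent columns, so it generates a dense lattice $\Lambda$. Let $J\subseteq[n]$ be the positions of the remaining columns. Then $|J|\le2^qR^{1/3}$. For $x\in H$, let $N_x$ count the positions with column $x$ and database bit 1. We have
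$$Ad=A_Jd_J+\sum_{x\in H}N_x\,x .$$
The counts $N_x\sim\mathrm{Bin}(n_x,1/2)$ are independent of each other and of $d_J$.

If $J$ is empty, the curator answers exactly. Otherwise, divide $\{0,1\}^J$ into complementary pairs $(u,\bar u)$. For each pair, density gives $\eta$, $\xi$ and integers $w_x$ such that
$$\eta=A_J(\bar u-u)+\sum_{x\in H}w_xx,$$
with $\xi$ close to both $0$ and $\eta$.

There are finitely many sets $H$ and finitely many cosets for each, so we may take $\|\eta\|=O(1)$. Fix a basis of $\Lambda$ and an integer expansion of each basis vector in terms of $H$. Using these, we may take $|w_x|=O(1+|J|)=O(R^{1/3})$.

The curator adds the noise $\xi$ if $d_J=u$, and the noise $\xi-\eta$ if $d_J=\bar u$. Both responses are accurate. By construction, the response for $(u,N)$ equals the response for $(\bar u,N+w)$.

Shifting $\mathrm{Bin}(h,1/2)$ by one changes it by at most $h^{-1/2}$ in statistical distance. Thus $N$ and $N+w$ are at distance $O(R^{-1/6})$, and so are the responses given $d_J=u$ and given $d_J=\bar u$. For $i\in J$, complementation exchanges $d_i=0$ with $d_i=1$, and the claim follows by averaging.

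For $i\notin J$, the response depends on $d$ only through $(d_J,N)$. Changing $d_i$ shifts one count by one, so the distance is $O(R^{-1/2})$. □

### 5.2 Lattices Generated by $k$-Independent Distributions

Let $X\subseteq\{0,1\}^q$ be the support of a $k$-independent distribution with $k\ge2$, and let $\Lambda$ be the lattice it generates. The covariance matrix is $I/4$, so $\Lambda$ has finite index. The characters of $\mathbb Z^q/\Lambda$ form the finite group
$$\Theta=\{\theta\in(\mathbb R/\mathbb Z)^q:\ \langle\theta,x\rangle\equiv0\ \text{ for all }x\in X\}.$$
We represent $\theta$ by a vector in $[-1/2,1/2]^q$ and write $\|\theta\|$ for its Euclidean norm.

**Lemma 4.** *If $k\ge100$ is even, then every nonzero $\theta\in\Theta$ has $\|\theta\|^2>k/100$.*

*Proof.* Suppose not. If $\|\theta\|\le1/4$, replace $\theta$ by an integer multiple with norm in $(1/4,1/2]$. We may therefore assume $1/16<\|\theta\|^2\le k/100$.

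Let $Y=\pi\sum_t\theta_t(2x_t-1)$. On $X$ the function $\exp(\mathrm iY)$ is constant, so its mean has modulus 1. For uniform $x\in\{0,1\}^q$ its mean is nonnegative and equals
$$\prod_t\cos(\pi\theta_t)\le\exp(-\pi^2\|\theta\|^2/2)<3/4 .$$

The first $k$ moments of $Y$ agree under the two distributions, and $\mathbb EY^k\le(k-1)!!\,(\pi\|\theta\|)^k$. By Taylor's theorem, the two means differ by at most
$$2\,\mathbb EY^k/k!\le2\,(3\pi^2\|\theta\|^2/k)^{k/2}\le2\cdot3^{-50}.$$
This is a contradiction. □

We also need an elementary estimate. Let $W$ be an integer random variable with mean 0 and variance at most $\sigma^2$, whose probabilities do not increase as one moves away from 0 in either direction. Then
$$\Pr[|W|\le2e]\ge\tfrac38\min(1,e/\sigma). \tag{5}$$
Indeed, Chebyshev's inequality gives $\Pr[|W|\le2\sigma]\ge3/4$. When $e<\sigma$, monotonicity puts at least a fraction $\lfloor2e\rfloor/\lfloor2\sigma\rfloor\ge e/(2\sigma)$ of this mass in $[-2e,2e]$.

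**Lemma 5.** *Under (4), the lattice $\Lambda$ is dense.*

*Proof.* If $q\le k$, then $\Lambda=\mathbb Z^q$. Assume $q>k$ and fix $y\in\mathbb Z^q$. Let $B$ be an invertible $q\times q$ matrix with columns in $X$, and write $y=B\alpha$ with $\alpha\in\mathbb R^q$.

Suppose first that $q\le ce^2$. By Spencer's theorem [18] and the rounding theorem of Lovász, Spencer and Vesztergombi [15], for every $q\times q$ zero-one matrix $B$ and every real vector $\alpha$ there is an integer vector $\beta$ with $\|B(\alpha-\beta)\|_\infty\le12\sqrt q$. All coordinates of $\eta=y-B\beta$ are then small.

Now assume the second condition in (4). Any two coordinates of $y$ can be made zero by adding a vector of $\Lambda$, because $X$ projects onto $\{0,1\}^2$. This suffices if $2\epsilon q\le1$. Otherwise it suffices to find $\eta\in y+\Lambda$ with at least $4\epsilon q$ small coordinates.

Put $\sigma=8\sqrt{q/k}$. We construct a random $\eta\in y+\Lambda$ such that, for every $t$,
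$$\Pr[|\eta_t|\le2e]\ge\tfrac3{16}\min(1,e/\sigma). \tag{6}$$
By (4) the right side is at least $4\epsilon$, so averaging will finish the proof.

*Case $k\le100$.* Round each $\alpha_l$ independently to $\beta_l\in\{\lfloor\alpha_l\rfloor,\lfloor\alpha_l\rfloor+1\}$ with $\mathbb E\beta_l=\alpha_l$, and let $\eta=y-B\beta$. Each $\eta_t$ is an integer minus a sum of independent Bernoulli variables. It has mean 0 and variance at most $q/4\le\sigma^2$. A sum of independent Bernoulli variables is unimodal, and if its mean is an integer then the mean is a mode [4]. So (5) gives (6).

*Case $k>100$.* Let $k'$ be the largest even integer not exceeding $k$, and let $s=\lceil100q/k'\rceil$. Let $\zeta$ have independent coordinates distributed as $\mathrm{Bin}(2s,1/2)-s$. Their variance is $s/2\le\sigma^2$. We take $\eta$ to be $\zeta$ conditioned on lying in $y+\Lambda$.

Fix $t$ and a possible value $b$ of $\zeta_t$. Fourier inversion on $\mathbb Z^q/\Lambda$ gives
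$$\Bigl|\,|\Theta|\Pr[\zeta\in y+\Lambda\mid\zeta_t=b]-1\Bigr|\le\sum_{\theta\ne0}\prod_{l\ne t}\cos^{2s}(\pi\theta_l)\le\sum_{\theta\ne0}\exp(-\pi^2s\|\theta'\|^2),$$
where $\theta'$ is $\theta$ with coordinate $t$ deleted.

Let $\lambda^2=k'/200$. Deleting a coordinate lowers $\|\theta\|^2$ by at most $1/4$. So Lemma 4, applied to differences, shows that the points $\theta'$ for $\theta\in\Theta$ are at mutual distance at least $\lambda$. By comparing volumes, at most $(2h+3)^q\le5^{hq}$ of them have norm in $[h\lambda,(h+1)\lambda)$, for each integer $h\ge1$. Since $\pi^2s\lambda^2\ge3q$, the last sum is at most
$$\sum_{h\ge1}5^{hq}\exp(-3hq)\le1/3 .$$

Thus $\Pr[\zeta\in y+\Lambda\mid\zeta_t=b]$ is positive and varies by at most a factor of 2 with $b$. Bayes' rule gives $\Pr[\eta_t=b]\ge\frac12\Pr[\zeta_t=b]$. Applying (5) to $\zeta_t$ proves (6). □

**Proof of Theorem 3.** Use the curator of Lemma 3, and consider any $k$-independent attack. Restricted to any set of at most $k$ rows, the columns of its batch are independent and uniform. By Chebyshev's inequality, with probability $1-o(1)$ all such marginals of the empirical distribution of the columns are within $o(1)$ of uniform. This remains true after we discard the at most $2^qn^{1/3}$ columns that are not frequent.

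Consider a set $X\subseteq\{0,1\}^q$ that carries no $k$-independent distribution. By compactness, there is $\gamma_X>0$ such that every distribution on $X$ has a marginal on at most $k$ coordinates at distance at least $\gamma_X$ from uniform. There are finitely many such sets $X$.

It follows that, with probability $1-o(1)$, the frequent columns include the support of a $k$-independent distribution. By Lemma 5 they generate a dense lattice. Given the batch, the adversary's coins are independent of $d$, so Lemma 3 completes the proof. □

### 5.3 Summary of the Third Result

The first condition in (4) shows that the number of queries in Theorem 1 is optimal up to a constant factor. It also shows that Theorem 2(b) has the optimal exponent of $e$ for fixed $\epsilon$. The second condition shows that, when $\epsilon\le 1/25$, the lower bound grows by a factor of order $k$. For $2\le k\le\mathrm{polylog}(e/\epsilon)$, Theorems 2 and 3 determine the number of queries up to a polynomial.

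## 6 Affine-Invariant Attacks: $e^{\Omega(\log k/\log\log k)}$ Queries

The most direct way to make the interpolation attack binary and $k$-independent is to take traces of the points of a random curve of degree $k-1$ over $\mathbb F_{2^m}$. Another is to evaluate random low-degree polynomials on all of $\mathbb F_2^m$.

In both cases the columns come from an *affine-invariant* code. This is an $\mathbb F_2$-linear space of functions $\mathbb F_q\to\mathbb F_2$, with $q=2^m$, that is closed under the substitutions $t\mapsto\alpha t+\beta$ for $\alpha\ne0$. For large fixed $k$, no such code can match Theorem 2(a) as $e$ grows.

**Theorem 4.** *Let $4\le k\le q=2^m$ and $r=\lfloor\log k\rfloor$. Let $C$ be an affine-invariant code of length $q$ whose uniform distribution is $k$-independent. If*
$$q\le(4e)^{r/(1+\ln r)},$$
*then some curator with noise at most $e$ on every answer hides the database from all attacks in which a fixed set of at least $n/2$ columns are independent uniform codewords of $C$.*

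*Proof.* With probability $1-o(1)$ every codeword is frequent. By Lemma 3 with $\epsilon=1/2$, it suffices to show that the lattice $\Lambda$ generated by $C$ contains $2^{h-1}\mathbb Z^q$ for some integer $h$ with
$$1\le h\le1+m(1+\ln r)/r. \tag{7}$$
Indeed, then $2^{h-1}\le4e$, so every coset contains a vector all of whose coordinates are small.

*Step 1: some product of $h$ codewords has odd weight, with $h$ as in (7).* Since $2^r\le k$, some $f\in C$ has odd weight on an $r$-dimensional $\mathbb F_2$-subspace of $\mathbb F_q$. Write $f(t)=\sum_{u<q}f_ut^u$. If $u$ has fewer than $r$ binary ones, then $t^u$ is a product of fewer than $r$ additive maps, and it sums to zero on that subspace. Hence $f_u\ne0$ for some $u$ with at least $r$ ones.

If $f_{q-1}\ne0$, then $f$ has odd weight and we take $h=1$. Otherwise we use the standard extraction of monomials [13]. Let $\tilde C$ be the $\mathbb F_q$-span of $C$. It contains
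$$\sum_{\alpha\ne0}\alpha^{-u}f(\alpha t)=f_ut^u .$$
So it contains $(t+1)^u$. The same averaging shows that it contains $t^{u'}$ for every nonzero $u'$ whose ones are among those of $u$. It is also closed under squaring, which shifts the binary digits of an exponent cyclically.

Let $P\subseteq\mathbb Z_m$ consist of $r$ positions of ones in $u$. In expectation, $\lceil(m/r)\ln r\rceil$ random shifts of $P$ leave at most $m/r$ positions uncovered. One more shift covers each of these. Hence $\mathbb Z_m$ can be partitioned into $h$ nonempty sets, each inside a shift of $P$, with $h$ as in (7).

The corresponding $h$ monomials lie in $\tilde C$, and their product is $t^{q-1}$, whose sum over $\mathbb F_q$ is nonzero. Expanding the factors in terms of codewords, we find $c_1,\dots,c_h\in C$ such that $F=c_1\cdots c_h$ has odd weight.

*Step 2: $\Lambda$ contains $2^{h-1}\mathbb Z^q$.* Over the integers,
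$$2^{h-1}F=\sum_{\emptyset\ne I\subseteq[h]}(-1)^{|I|-1}\bigoplus_{l\in I}c_l\ \in\ \Lambda .$$
The same holds for every translate of $F$. The matrix $(F(t+\beta))_{t,\beta}$ is diagonalized by the additive characters, and its eigenvalues $\sum_t\pm F(t)$ are odd. So its determinant $D$ is odd, and $\Lambda\supseteq2^{h-1}D\,\mathbb Z^q$.

By pairwise independence, $\sum_{c\in C}(2c(t)-1)\,c$ equals $|C|/2$ times the $t$-th unit vector. Thus $\Lambda\supseteq(|C|/2)\mathbb Z^q$. Since $|C|/2$ is a power of two, its greatest common divisor with $2^{h-1}D$ divides $2^{h-1}$. This proves Step 2 and the theorem. □

### 6.1 Summary and Open Questions

For fixed $k\ge2$ and $\epsilon$, and growing $e$, the optimal local attack uses between $\Omega(e^2)$ and $O(e^{12})$ queries. The exponent for affine-invariant attacks tends to infinity with $k$.

We have not determined the optimal exponent for any $k\ge4$, nor whether $\mathrm{poly}(k,e/\epsilon)$ queries suffice for all $k$. We also do not know whether Theorem 2 can be achieved with running time polynomial in the number of queries. Any such decoder would strengthen the practical case against defenses that combine bounded noise with restrictions on the form of queries; see [5] for an attack on a deployed system of that kind.
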